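# The Mean of the Projected Incidence Matrix: Global Reduction and Minimum Cuts in Lossless Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lossless power network with fixed voltage magnitudes, constant power loads can be eliminated by means of the state-dependent projected incidence matrix. We ask when the reduced model is global, meaning that no solution on a given load flow branch reaches a singularity, and what the mean of this matrix is in that case. If the branch can be reached from the unloaded flat state through global branches, the mean is an ordinary incidence matrix, namely that of the network clustered along its unique minimum multiway cut. At zero load, globality of the branch through the flat state is decided by one signed Laplacian for two generators and for radial networks, and is coNP-hard to decide in general. The reachability hypothesis cannot be replaced by a uniform bound on the operating angles. Every rational affine combination of the generator frequencies is the mean frequency of a load bus on a global branch of some network with consuming loads, operating arbitrarily close to the flat state.

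## I. Introduction

Network-preserving models of power grids couple the swing equations of the generators to algebraic equations at the loads. Two ways of simplifying such models are in common use. Kron reduction [2] solves for the load variables and spreads each load over the generators with fractional weights. Clustering [3] assigns each bus to a single group, and is usually an approximation.

For constant power loads, Monshizadeh, De Persis, van der Schaft, and Scherpen [1] obtained an exact reduction by introducing the *projected incidence matrix* $B_S$. Its columns sum to zero, like those of an incidence matrix, but they are generally dense and depend on the state. The reduced model ceases to exist where the load flow Jacobian is singular. The relation of $B_S$ to clustering is left in [1] for future work.

This paper starts from the following question. Suppose that the reduced model never meets a singularity, even when generators slip poles. Then $B_S$ can be averaged over all generator angles. *Is its mean an incidence matrix, and if so, of which graph?*

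Singularities of the load flow, or impasse points, have been studied since the work of Hiskens and Hill [4]. Sufficient conditions for solvability and for their absence are given in [5], [6] for models with variable voltages. For fixed voltages, solutions with small line angles are treated in [7], [8]. The nonlinear Kron reduction of [9] requires monotone edge laws and assumes global solvability. Elimination of internal variables in particular Josephson circuits, which obey the same sine law, is studied in [10]. We know of no earlier necessary and sufficient test for arbitrary two-generator networks, and of no earlier link between global reduction and minimum cuts.

We prove the following for lossless networks with fixed voltage magnitudes.

1. On a global branch connected to the unloaded flat state through global branches, every load follows exactly one generator. The clusters form the unique minimum multiway cut, and the mean of $B_S$ is the incidence matrix of the clustered graph (Theorem 6).
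2. At zero load, globality of the branch through the flat state has an exact polynomial-time test if there are two generators or the network is radial (Theorem 8). In general it is coNP-hard (Theorem 10). Proposition 7 gives a sufficient condition with loads.
3. Without the connection hypothesis, the mean frequency of a load bus is a rational affine combination of the generator frequencies. Every such combination occurs, with consuming loads and arbitrarily small operating angles (Theorems 2 and 11).

Section II recalls the model, and Section III describes global branches. The clustering theorem is proved in Section IV, and the tests in Section V. Section VI constructs the networks of the third result, and Section VII concludes.

## II. Power Network

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $n$ buses, with $n_g\ge2$ generators $\mathcal V_G$ and $n_\ell$ loads $\mathcal V_L$. Its incidence matrix is $B=\operatorname{col}(B_G,B_L)$, and $\Gamma$ is the diagonal matrix of the line weights $\gamma_{ij}>0$. As in [1], the model is

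$$M\ddot\theta_G=-A\dot\theta_G-B_G\Gamma\sin(B^T\theta)+u,\tag{1a}$$
$$p=B_L\Gamma\sin(B^T\theta).\tag{1b}$$

Here $M$ and $A$ are positive diagonal matrices, $u$ and $p$ are constant, and $p_i<0$ means consumption. With $\theta_{ij}=\theta_i-\theta_j$, the energy of the lines is

$$U(\theta)=-\sum_{\{i,j\}\in\mathcal E}\gamma_{ij}\cos\theta_{ij}.$$

Its gradient is $B\Gamma\sin(B^T\theta)$. Its Hessian with respect to $\theta_L$ is $J=B_L\Gamma'B_L^T$, where $\Gamma'=\Gamma\operatorname{diag}(\cos B^T\theta)$. We call $\theta$ *regular* if $J$ is invertible. At regular states the projected incidence matrix is

$$B_S=B_G(I-\Gamma'B_L^TJ^{-1}B_L).$$

Differentiating (1b) and setting $\eta=B^T\theta$ gives the reduced model of [1],

$$\dot\eta=B_S^T\omega_G,\qquad M\dot\omega_G=-A\omega_G-B_G\Gamma\sin\eta+u.\tag{2}$$

The load $p$ is a conserved quantity of (2). Since $\eta$ determines $\theta$ up to a common rotation, we work with $\theta$.

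Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\equiv$ denote equality modulo $2\pi$. A *branch* is a connected component of the set of regular solutions of (1b) in $\mathbb T^n$, for a fixed $p$. The generator angles are local coordinates on a branch. The *principal branch* $\mathcal B_0$ is the one through the flat state $\theta=0$, for which $p=0$ and $J\succ0$.

**Definition 1.** A branch $\mathcal B$ is *global* if every solution of the reduced model starting in $\mathcal B\times\mathbb R^{n_g}$ exists there for all $t\ge0$.

## III. Global branches

A *section* over a set in $\mathbb R^{n_g}$ is a continuous map $\sigma$ into a branch with $\sigma_G(x)\equiv x$. Two sections over a connected set that agree at one point agree everywhere. The image of a periodic section over $\mathbb R^{n_g}$ is compact, connected, and open among the regular solutions, so it is a whole branch.

**Theorem 2.** *A branch $\mathcal B$ is global if and only if it is compact. In that case it is the image of a smooth map $\Theta:\mathbb R^{n_g}\to\mathbb R^n$ with $\Theta_G(x)=x$. Moreover, there are an integer $k\ge1$ and a matrix $P=\operatorname{col}(I,W)$ such that:*

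*(i) $\Theta(x)-Px$ is $2\pi k$-periodic in each coordinate;*

*(ii) $kP$ is an integer matrix and $P\mathbf 1=\mathbf 1$;*

*(iii) the means over a period cell are*
$$\langle B_S\rangle=P^TB,\qquad\langle B_G\Gamma\sin(B^T\Theta)\rangle=-W^Tp.$$

**Proof.** Line flows are bounded, so velocities stay bounded on finite time intervals. Hence a compact branch is global.

Conversely, let $\mathcal B$ be global and fix a point of it. Let $\mathcal D$ be the largest open ball, centered at its generator angles, that carries a section $\sigma$ through this point. Suppose that $\mathcal D\ne\mathbb R^{n_g}$, and take $q\in\partial\mathcal D$ with outward unit normal $v$.

Solve (1a) backward with $\theta=\sigma(x)$, $x(0)=q-\varepsilon v$, and $\dot x(0)=v$. There is a $\tau>0$, independent of small $\varepsilon$, such that on $[-\tau,0]$ the acceleration is uniformly bounded and $|x(t)-x(0)-tv|\le|t|/2$. Thus $x(t)$ stays in $\mathcal D$, at distance at least $|t|/2$ from the boundary. Letting $\varepsilon\to0$, the Arzelà–Ascoli theorem yields a solution on $[-\tau,0)$ with $x(t)\to q$.

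By globality, $\sigma(x(t))$ has a limit in $\mathcal B$. The local section through this limit extends $\sigma$ to a ball around $q$. These extensions are compatible, because two intersecting balls centered on $\partial\mathcal D$ have a common point in $\mathcal D$. So $\sigma$ extends to a larger ball, which is a contradiction.

Every point of $\mathcal B$ therefore lies on a section over $\mathbb R^{n_g}$. The images of these sections are open, and any two are equal or disjoint. Hence $\sigma$ is onto. For fixed $\theta_G$, the regular solutions are isolated solutions of a polynomial system, and so are finite in number. Consequently $\sigma$ has finitely many translates under $2\pi\mathbb Z^{n_g}$. It is thus $2\pi k$-periodic for some $k$, and $\mathcal B$ is compact.

Let $\Theta$ be a real lift of $\sigma$. For $\nu\in\mathbb Z^{n_g}$, the vector $\Theta(x+2\pi k\nu)-\Theta(x)\in2\pi\mathbb Z^n$ is independent of $x$ and additive in $\nu$. Writing it as $2\pi kP\nu$ defines $P$. Rotational symmetry gives $P\mathbf 1=\mathbf 1$, so (i) and (ii) hold. Finally, (1b) gives

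$$B_S^T=B^T\frac{\partial\Theta}{\partial x},\qquad \nabla_x\big[U(\Theta)-p^T(\Theta_L-Wx)\big]=B_G\Gamma\sin(B^T\Theta)+W^Tp.$$

Derivatives of periodic functions have mean zero, which proves (iii). ∎

In particular, globality does not depend on $M$, $A$, or $u$. Along every solution $\theta-P\theta_G$ is bounded, so $W$ maps mean generator frequencies to mean load frequencies. It is a global counterpart of the linear frequency divider [11]. Its quantization has the same topological origin as that of an adiabatic pump [12]. We call $\mathcal B$ *one-sheeted* if one can take $k=1$.

We repeatedly use the implicit function theorem in the following uniform form, referred to as *persistence*. A continuous family of nondegenerate solutions with compact range survives a uniformly small continuous change of the parameters. The perturbed family is uniformly close to the original one and is locally unique. It therefore retains any period common to the original family and the parameters.

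**Lemma 3.** *The set $\mathcal X\subseteq\mathbb T^n$ of states lying on global branches is open. The matrix $P$ and the property of being one-sheeted are locally constant on $\mathcal X$.*

**Proof.** Apply persistence to $\Theta$, with parameter $p$. The perturbed section is periodic, so it describes a global branch. By local uniqueness, these branches fill a neighborhood of the original one. The perturbation is bounded, so $P$ is unchanged. Periods are retained, and sufficiently small perturbations cannot merge distinct sheets. ∎

**Definition 4.** A global branch is *normal* if it can be joined to the flat state by a path in $\mathcal X$.

A normal branch is thus obtained by loading the network gradually without losing globality. Normal branches exist if and only if $\mathcal B_0$ is global, and then they exist for all sufficiently small loads.

## IV. Clustering along minimum cuts

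### A. The unloaded load flow

Extend vectors $y\in\mathbb R^{n_\ell}$ by zero on the generators. For $\mathcal F\subseteq\mathcal E$, define symmetric matrices $Q_{\mathcal F}$ and $H(\theta)$ by

$$y^TQ_{\mathcal F}y=\sum_{\mathcal F}\gamma_{ij}(y_i-y_j)^2-\sum_{\mathcal E\setminus\mathcal F}\gamma_{ij}(y_i+y_j)^2,$$

$$y^TH(\theta)y=\sum_{\mathcal E}\gamma_{ij}\big[(y_i^2+y_j^2)\cos\theta_{ij}-2y_iy_j\big].$$

The next lemma adapts two known ideas. Part (i) is the optimality certificate of angular synchronization [13], and part (ii) is a discrete form of the uniqueness of harmonic maps into a hemisphere [14]. A *minimizer* is a state that minimizes $U$ for its generator angles.

**Lemma 5.** *Let $p=0$.*

*(i) If $\theta$ solves (1b) and $H(\theta)\succ0$, then $J\succ0$ and $\theta$ is the unique minimizer.*

*(ii) If the generator angles lie in an open half circle, then (1b) has a solution with all angles in that half circle. Any such solution has $H\succ0$.*

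*(iii) Every $\theta\in\{0,\pi\}^n$ solves (1b). It has $H=Q_{\mathcal F}$, where $\mathcal F$ is the set of lines with equal end angles, and $J\succ0$ if and only if $H\succ0$.*

**Proof.** Put $z_i=e^{\mathrm i\theta_i}$ and $\lambda_i=\sum_j\gamma_{ij}\cos\theta_{ij}$. Then (1b) reads

$$\sum_j\gamma_{ij}z_j=\lambda_iz_i,\qquad i\in\mathcal V_L.\tag{3}$$

For $\theta'$ with the same generator angles, expanding $U$ and using (3) gives

$$U(\theta')-U(\theta)=\tfrac12(z'-z)_L^*H(z'-z)_L.$$

Also $y^TJy=\zeta^*H\zeta$, where $\zeta_i=z_iy_i$. These identities prove (i) and (iii).

For (ii), rotate so that $c_i=\cos\theta_i$ is positive on the generators. Replacing each $c_i$ by $|c_i|$ while keeping the sines does not increase $U$. So there is a minimizer with $c\ge0$. By the real part of (3), a load with $c_i=0$ has only neighbors with $c_j=0$. Connectivity therefore gives $c>0$. For any solution with $c>0$, the real part of (3) yields

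$$y^THy=\sum_{\mathcal E}\gamma_{ij}c_ic_j\Big(\frac{y_i}{c_i}-\frac{y_j}{c_j}\Big)^2>0\qquad(y\ne0).\quad∎$$

By compactness, a unique minimizer depends continuously on the parameters.

### B. The mean of the projected incidence matrix

A *clustering* is a partition of $\mathcal V$ into sets $\mathcal V_a\ni a$, one for each generator $a$. Its weight is the total weight of the lines joining different clusters. For $S\subseteq\mathcal V_G$, write $\mathcal V_S=\bigcup_{a\in S}\mathcal V_a$.

**Theorem 6.** *A normal branch is one-sheeted, and its matrix $P$ is the characteristic matrix of a clustering. Moreover:*

*(i) for each $S\subseteq\mathcal V_G$, the set $\mathcal V_S$ is the unique minimum cut separating $S$ from the other generators, and $Q_{\mathcal F_S}\succ0$, where $\mathcal F_S$ consists of the lines not crossing this cut;*

*(ii) the clusters are connected and form the unique clustering of minimum weight;*

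*(iii) $\langle B_S\rangle$ is the incidence matrix of the multigraph obtained by contracting the clusters, with zero columns for their inner lines. The mean output of generator $a$ is the demand $-\sum_{i\in\mathcal V_a\cap\mathcal V_L}p_i$ of its cluster.*

**Proof.** By Lemma 3 it suffices to determine $P$ and the sheets of $\mathcal B_0$. Choose $\Theta(0)=0$. Uniqueness of sections gives $\Theta(-x)=-\Theta(x)$. Fix $S$ and put $\vartheta(t)=\Theta(t\mathbf 1_S)$.

For $0\le t<\pi$, the generators lie in the open half circle centered at $t/2$. By Lemma 5 the minimizer is unique and regular. It is continuous in $t$ and starts at zero, so it equals $\vartheta(t)$. Continuity also gives $|\vartheta_i(t)-t/2|<\pi/2$ for the real lifts. Hence

$$\vartheta(\pi)\in[0,\pi]^n\ \text{ is a minimizer.}\tag{4}$$

Let $k$ be the least positive integer with $\vartheta(2\pi k)\equiv0$. By uniqueness of sections, if $t\equiv t'$, then $\vartheta(t)\equiv\vartheta(t')$ holds exactly when $2\pi k$ divides $t-t'$. In particular,

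$$\vartheta(\pi k)\equiv\vartheta(-\pi k)=-\vartheta(\pi k).$$

All angles of $\vartheta(\pi k)$ are thus $0$ or $\pi$ modulo $2\pi$. Since $J\succ0$ on $\mathcal B_0$, Lemma 5(iii) and (i) show that this state is the unique minimizer.

Let $r\in\{0,1\}$ be the parity of $k$. By (4), or trivially if $r=0$, the state $\vartheta(\pi r)$ is a minimizer for the same generator angles. So $\vartheta(\pi k)\equiv\vartheta(\pi r)$, and $2k$ divides $k-r$. This forces $k=1$.

Taking singletons for $S$ shows that $\mathcal B_0$ is one-sheeted. By (4), we now have $\vartheta(\pi)\in\{0,\pi\}^n$, and

$$P\mathbf 1_S=\frac{\vartheta(\pi)-\vartheta(-\pi)}{2\pi}=\frac{\vartheta(\pi)}{\pi}\in\{0,1\}^n.$$

Together with $P\mathbf 1=\mathbf 1$, this makes $P$ the characteristic matrix of a clustering, with $\vartheta(\pi)=\pi\mathbf 1_{\mathcal V_S}$.

For $T\subseteq\mathcal V$, let $\gamma(\partial T)$ be the weight of the lines leaving $T$. Then $U(\pi\mathbf 1_T)=U(0)+2\gamma(\partial T)$. Uniqueness of the minimizer and Lemma 5(iii) give (i).

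If a component of $\mathcal V_a$ missed $a$, removing it would decrease $\gamma(\partial\mathcal V_a)$. So the clusters are connected. Any clustering $(T_a)$ has weight $\frac12\sum_a\gamma(\partial T_a)$, and each term is uniquely minimized by $\mathcal V_a$. This is the isolating cut bound of [15], and it proves (ii). Statement (iii) follows from Theorem 2(iii). ∎

## V. Tests for global reduction

### A. A sufficient condition with loads

**Proposition 7.** *Let $\mathcal F$ be a spanning forest whose trees contain one generator each. If*
$$Q_{\mathcal F}-\operatorname{diag}(|p_i|)\succ0,$$
*then there is a normal branch with load $p$ whose clusters are these trees.*

**Proof.** This matrix has nonpositive off-diagonal entries, so it maps some $y>0$ to a positive vector. Root the trees at the generators. For a load $i$, let $i'$ be its parent and $T_i$ the set consisting of $i$ and its descendants. Sums over $l$ below run over the lines $\{j,l\}\notin\mathcal F$. Adding the rows in $T_i$ gives

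$$\gamma_{ii'}(y_i-y_{i'})>\sum_{j\in T_i}\Big(|p_j|y_j+\sum_l\gamma_{jl}(y_j+y_l)\Big).\tag{5}$$

Hence $y$ increases away from the roots, and $y_j\ge y_i-y_{i'}>0$ for $j\in T_i$.

Let $\mathcal S$ be the compact set of states with $\cos\theta_{ii'}\ge0$ on $\mathcal F$ whose loads are bounded entrywise by $|p|$. For $\theta\in\mathcal S$, put

$$\zeta_i=\sum_{j\in T_i}\Big(\mathrm i|p_j|y_j+\sum_l\gamma_{jl}(y_j+y_l)\big(|\cos\theta_{jl}|+\mathrm i|\sin\theta_{jl}|\big)\Big).$$

Power balance on $T_i$ gives $\gamma_{ii'}(y_i-y_{i'})|\sin\theta_{ii'}|\le\operatorname{Im}\zeta_i$, while (5) gives $|\zeta_i|<\gamma_{ii'}(y_i-y_{i'})$. Therefore

$$\gamma_{ii'}(y_i-y_{i'})\cos\theta_{ii'}>\operatorname{Re}\zeta_i\ge0.\tag{6}$$

In particular, all cosines on $\mathcal F$ are positive.

Let $D$ be the grounded Laplacian of $\mathcal F$ with weights $\gamma_{ii'}\cos\theta_{ii'}$. Let $N\ge0$ be the matrix of the form $\sum_{\mathcal E\setminus\mathcal F}\gamma_{jl}|\cos\theta_{jl}|(v_j+v_l)^2$. The vector $\tilde y=D^{-1}Ny$ satisfies

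$$\gamma_{ii'}(\tilde y_i-\tilde y_{i'})\cos\theta_{ii'}=\operatorname{Re}\zeta_i,$$

so $\tilde y<y$ by (6). The nonnegative matrix $D^{-1}N$ thus has spectral radius less than one, and $D-N\succ0$. It follows that $v^TJv\ge|v|^T(D-N)|v|>0$ for $v\ne0$.

So $\mathcal S$ consists of regular states. For each fixed load, its states form a compact set that is open among the solutions of (1b), and hence a union of global branches. By compactness, the flat state continues within $\mathcal S$ along the loads $tp$, $0\le t\le1$, with $\theta_G=0$. This gives a normal branch. The angles across $\mathcal F$ stay bounded on it, which identifies $P$. ∎

### B. An exact test and its limits

**Theorem 8.** *Suppose that $n_g=2$ or that $\mathcal G$ is a tree. Then $\mathcal B_0$ is global if and only if some clustering, with inner lines $\mathcal F$, satisfies $Q_{\mathcal F}\succ0$. For rational weights this can be decided in polynomial time.*

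**Proof.** If $\mathcal B_0$ is global, the contracted graph in Theorem 6 is bipartite in both cases. Taking one color class for $S$ gives $\mathcal F_S=\mathcal F$, and hence $Q_{\mathcal F}\succ0$.

Conversely, suppose that $Q_{\mathcal F}\succ0$. If $n_g=2$, Lemma 5 gives a unique regular minimizer for all generator angles. Use part (ii) when they are not antipodal, and part (iii), after a rotation, when they are. These minimizers form a periodic section through the flat state.

If $\mathcal G$ is a tree, the clusters are connected, since the indicator of a component without a generator would make the quadratic form negative. Proposition 7 then applies.

By Theorem 6, it suffices to compute a minimum cut isolating each generator, check that these sets form a partition, and test $Q_{\mathcal F}$. ∎

**Example 9.** Consider the three-bus graph of [1], in which one load is tied to two generators by weights $a>b$. Here $Q_{\mathcal F}=a-b$, so there is a normal branch whenever $|p|<a-b$. With the orientation used there,

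$$B_S(0)=\frac1{a+b}\begin{bmatrix}b&a\\-b&-a\end{bmatrix},\qquad\langle B_S\rangle=\begin{bmatrix}0&1\\0&-1\end{bmatrix}.$$

The linear model shares the load in the ratio $a:b$, whereas on average the first generator supplies all of it. □

The test does not extend efficiently to all networks unless P = NP. The reduction below is from PARTITION. A related number problem is used for AC feasibility in [16].

**Theorem 10.** *For rational weights given in binary, deciding whether $\mathcal B_0$ is global is coNP-hard, even if the loads induce a star.*

**Proof.** Let $b_1,\dots,b_d$ be positive integers with sum $b$. Take generators $0,*,1,\dots,d$ and loads $c,\ell_1,\dots,\ell_d$. Join $\ell_j$ to $c$, $0$, and $j$ with weights $b_j$, $5Kb_j$, and $3Kb_j$, respectively, where $K\ge1$. Join $c$ to $*$ with weight $\kappa=4b/5+\delta$, where $\delta=1/(40b)$.

Set $\theta_0=0$, and put

$$f_j=K(5+3e^{\mathrm i\theta_j}),\qquad\phi_j=\arg f_j,\qquad Z=\sum_jb_je^{\mathrm i\phi_j}.$$

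The angles $\phi_j$ range independently over $|\phi_j|\le\arcsin(3/5)$.

A state solves (1b) with $p=0$ and $J\succ0$ exactly when each $\ell_j$ is aligned with $e^{\mathrm i\theta_c}+f_j$ and $\theta_c$ is a nondegenerate local minimum of

$$-\sum_jb_j|e^{\mathrm i\theta_c}+f_j|-\kappa\cos(\theta_c-\theta_*).$$

Since $|f_j|\ge2K$, this function equals $-\operatorname{Re}\big(e^{-\mathrm i\theta_c}(Z+\kappa e^{\mathrm i\theta_*})\big)$ up to a term whose first two derivatives in $\theta_c$ are $O(b/K)$, with an absolute constant. Choose $K=O(b^2)$ so that these derivatives are at most $\delta/4$. Whenever $\big||Z|-\kappa\big|\ge\delta$, there is then exactly one local minimum. It is nondegenerate and lies within $\pi/6$ of $\arg(Z+\kappa e^{\mathrm i\theta_*})$.

Suppose that no signed sum $\sum\pm b_j$ vanishes, and put $\Delta=\operatorname{Re}Z-4b/5\ge0$. The inequality $3/5-|\sin\phi_j|\le3(\cos\phi_j-4/5)$ gives $|\operatorname{Im}Z|\ge3/5-3\Delta$. Distinguishing $\Delta\le1/10$ from $\Delta>1/10$, we obtain

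$$|Z|^2\ge(4b/5)^2+9/100.$$

As $|Z|\le b$, this implies $|Z|\ge\kappa+\delta$ for all generator angles. The unique local minima form a periodic section through the flat state, so $\mathcal B_0$ is global.

If a signed sum vanishes, some generator angles give $Z=\kappa-\delta$, while flat angles give $Z=b\ge\kappa+\delta$. Were $\mathcal B_0$ global, a full turn of $\theta_*$ would advance $\theta_c$ by $2\pi$ in the first position and by zero in the second. By Theorem 6 both advances equal $2\pi P_{c*}$, a contradiction. ∎

### C. Case study

Consider the six-bus network of [1] with unit voltages. By the diagonal entries in Theorem 6(i), each load must have more than half of its line weight inside its own cluster. This forces bus 4 into the cluster of generator 2, and bus 6 into that of generator 3. Bus 5 is then tied to the three clusters by weights of about $3.13$, $5.03$, and $6.26$. None of these exceeds half of their sum. The network therefore has no normal branch, and some solutions on its principal branch reach a singularity in finite time.

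## VI. Arbitrary mean frequencies under light loads

One might expect Theorem 6 to hold for every global branch that passes sufficiently near the flat state. No bound uniform in the network achieves this. In fact, every row permitted by Theorem 2(ii) occurs.

**Theorem 11.** *Let $n_g\ge2$ and $\varepsilon>0$, and let $w\in\mathbb Q^{n_g}$ satisfy $\mathbf 1^Tw=1$. There are a network with $n_g$ generators, a load $p<0$, and a global branch with $J\succ0$, such that $\|\Theta(0)\|_\infty<\varepsilon$ and $w^T$ is a row of $W$.*

For a suitable $u$, the state $\Theta(0)$ is an equilibrium satisfying the security assumption of [1], provided that $\varepsilon\le\pi/4$. Nevertheless, the bus can rotate at $2\omega_1-\omega_2$ on average, or at $(\omega_1+\omega_2)/2$. In the latter case the branch has several sheets.

The proof builds the network in layers, each too weak to disturb the preceding ones.

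### A. Weakly attached buses

Consider a continuous family $\theta(x)$ of bus angles, periodic modulo $2\pi$, with $\theta_G(x)=x$. Call it *attainable* if it is a uniform limit of maps $\Theta$ describing global branches with $J\succ0$ and $p\le0$, in networks on these buses. The family consisting of the generators alone is attainable.

**Lemma 12.** *Let $\theta(x)$ be attainable. Add buses with angles $y$ and loads $q\le0$, and lines that each meet a new bus. Let $V(\theta,y)$ be the energy of the new lines minus $q^Ty$. If $y(x)$ is a continuous family of nondegenerate local minima of $V(\theta(x),\cdot)$, periodic modulo $2\pi$, then $(\theta(x),y(x))$ is attainable.*

**Proof.** Choose $\Theta$ close to $\theta$. Persistence gives nearby minima $\tilde y(x)$ of $V(\Theta(x),\cdot)$. Multiply the new weights and loads by $\lambda>0$, and divide the new load flow equations by $\lambda$. At $\lambda=0$, the resulting system is solved by $(\Theta,\tilde y)$. Its Jacobian is block triangular, with diagonal blocks $J$ and $\partial_y^2V$. The solution therefore persists for small $\lambda$, giving a periodic section. The enlarged matrix $J$ has the block $\lambda\partial_y^2V\succ0$, whose Schur complement tends uniformly to the original $J\succ0$. ∎

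### B. Prescribing bus angles

Take two generators. By rotational symmetry we may put them at the angles $-s$ and $s$. Fix $0<r<\pi/32$, call $e^{\mathrm i(\theta_i+8r)}$ the phasor of bus $i$, and write $\operatorname{sgn}F=F/|F|$. We use two cases of Lemma 12.

- A bus with load $-\sin\beta$, tied to a generator by a unit line, lags it by $\beta\in[0,16r]$. This provides the phasors $e^{\mathrm i(\beta\pm s)}$ for all $|\beta|\le8r$.
- An unloaded bus tied to phasors $g_j$ by weights $a_j>0$ takes the phasor $\operatorname{sgn}\sum a_jg_j$, provided that this sum has no zeros.

Let $\mathcal C$ be the set of phasors generated by these two rules, and let $\mathcal K$ be the cone of their positive combinations. Any finite list in $\mathcal C$ is realized by distinct buses of an attainable family whose angles at $s=0$ all lie in $[-16r,0]$. Every $F\in\mathcal K$ is smooth and satisfies $F(s+\pi)=-F(s)$. Put $\mathcal I_j=\{s:|s-\pi/2|\le jr\}$.

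**Lemma 13.** *Let $\psi_1,\dots,\psi_d$ be continuous real functions on $[0,\pi]$ that vanish outside $\mathcal I_1$, and let $\delta>0$. There are $g_0,\dots,g_d\in\mathcal C$ such that $|g_\nu-g_0e^{\mathrm i\psi_\nu}|<\delta$ on $[0,\pi]$ for $\nu\ge1$, and $\arg g_0$ advances by $\pi$ over this interval.*

**Proof.** For $0<\tau<1$, define

$$m_a(s)=\operatorname{sgn}\big((1+\tau)e^{\mathrm i(s+a)}+(1-\tau)e^{-\mathrm i(s+a)}\big)=\operatorname{sgn}\big(\cos(s+a)+\mathrm i\tau\sin(s+a)\big).$$

Then $e^{\mathrm i\beta}m_a\in\mathcal C$ whenever $|a|+|\beta|\le8r$.

*Density on $\mathcal I_3$.* Let $\overline{\mathcal K}$ be the uniform closure of the restrictions of $\mathcal K$ to $\mathcal I_3$. As $\tau\to0$, we have $m_{\mp4r}\to\pm1$ there. So $\overline{\mathcal K}$ contains $\pm e^{\mathrm i\beta}$ for $|\beta|\le4r$, and hence all complex constants.

If $F\in\overline{\mathcal K}$ has no zeros, then $\operatorname{sgn}F\in\overline{\mathcal K}$. Indeed, approximate $F$ by $\tilde F\in\mathcal K$. The curve $-\tilde Fe^{-\mathrm is}$ has measure zero, so adding $\zeta e^{\mathrm is}$, with a suitable small $\zeta$ satisfying $|\arg\zeta|\le8r$, removes all zeros of $\tilde F$.

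For any $F\in\overline{\mathcal K}$ and $|c|=1$, it follows that

$$\lim_{t\downarrow0}\frac{\operatorname{sgn}(c+tF)-c}{t}=\mathrm ic\operatorname{Im}(\bar cF)\in\overline{\mathcal K}.$$

Thus $\overline{\mathcal K}$ is closed under pointwise orthogonal projection onto any real line through the origin. Successive projections onto lines $60^\circ$ apart show that, if $f$ is real and $cf\in\overline{\mathcal K}$, then $\mathbb Cf\subseteq\overline{\mathcal K}$. Consequently $\overline{\mathcal K}=\mathcal A+\mathrm i\mathcal A$ for a closed vector space $\mathcal A$ of real functions.

For $f\in\mathcal A$, we have

$$\operatorname{Re}\operatorname{sgn}(1+\mathrm itf)=(1+t^2f^2)^{-1/2}\in\mathcal A.$$

Expanding at $t=0$ gives $f^2\in\mathcal A$. So $\mathcal A$ is an algebra containing $1$ and $\cos s$. By the Stone–Weierstrass theorem, $\overline{\mathcal K}$ contains all continuous functions on $\mathcal I_3$.

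*Extension to $[0,\pi]$.* Set $\psi_0=0$ and fix a small $\kappa>0$. Choose $G_\nu\in\mathcal K$ within $\kappa$ of $\mathrm ie^{\mathrm i\psi_\nu}$ on $\mathcal I_3$. Then choose $R$ such that $|G_\nu|\le\kappa R$ everywhere, for all $\nu$.

The function $\Sigma=m_{2r}+m_{-2r}$ has $\operatorname{Im}\Sigma\ge0$ on $\mathcal I_3$. As $\tau\to0$, it tends uniformly to $0$ on $\mathcal I_1$, to $2$ on the left of $\mathcal I_3$, and to $-2$ on the right of $\mathcal I_3$. For small $\tau$, the functions $F_\nu=G_\nu+R\Sigma$ therefore satisfy:

- $|F_\nu-\mathrm ie^{\mathrm i\psi_\nu}|\le2\kappa$ on $\mathcal I_1$;
- $|F_\nu-F_0|\le2\kappa$ and $\operatorname{Im}F_\nu\ge1-\kappa$ on $\mathcal I_3\setminus\mathcal I_1$;
- $|F_\nu-F_0|\le2\kappa R$ and $|\operatorname{Re}F_\nu|\ge(1-\kappa)R$ outside $\mathcal I_3$.

Hence $g_\nu=\operatorname{sgn}F_\nu$ belongs to $\mathcal C$ and equals $g_0e^{\mathrm i\psi_\nu}+O(\kappa)$. Finally, $F_0$ passes through the right, upper, and left half planes in this order, and $F_0(\pi)=-F_0(0)$. Its argument therefore advances by $\pi$. ∎

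### C. A rotor with a fractional step

**Lemma 14.** *Let $l$ and $k\ge2$ be integers. There are a network of unloaded buses, including a hub $h$, attached to $d$ control buses, and a continuous loop of control angles in $\mathbb R^d$ based at zero, with the following property. As the loop is traversed $k$ times, the flat state continues through nondegenerate local minima of the energy. It returns to the flat state modulo $2\pi$, with $\theta_h=2\pi l$.*

**Proof.** Attach $N$ groups of $k$ arms to the hub. An arm is a path of four unit lines, whose far end is tied to two control buses of its own by lines of weight $1/2$. With the controls at $\psi\pm\beta$, these two lines act as one line of weight $\cos\beta$ to a bus at angle $\psi$. For $\beta=0$, the arm is thus a path of five unit lines.

Put $\alpha_j=(2j-k-1)\pi/k$ for $j=1,\dots,k$. Modulo $2\pi$, this set avoids $\pi$ and is invariant under negation and under translation by $2\pi/k$. The loop has four stages.

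(a) With $\beta=0$, move $\psi$ linearly from $0$ to $\alpha_j$ on the $j$th arm of every group.

(b) Increase every $\psi$ by $2\pi l/k$, at a common rate.

(c) For each group in turn, raise $\beta$ to $\pi/2$, decrease its angles $\psi$ by $2\pi l/k$, and lower $\beta$ to zero.

(d) Reverse (a).

For $\phi\in(2\pi/k)\mathbb Z$, let $\tilde\alpha_j\equiv\alpha_j$ lie in $(\phi-\pi,\phi+\pi)$. With the controls as at the end of (a), let $Y_\phi$ be the state with hub angle $\phi$ and with each arm evenly twisted to $\tilde\alpha_j$. The twists $\tilde\alpha_j-\phi$ are a permutation of the $\alpha_j$, so the hub is balanced.

Continue $Y_\phi$ backward through (a), using the real end angles

$$e_j(t)=t\tilde\alpha_j+(1-t)(\tilde\alpha_j-\alpha_j),\qquad0\le t\le1.$$

The numbers $\tilde\alpha_j-\alpha_j$ take at most two consecutive values in $2\pi\mathbb Z$. Hence the $e_j(t)$ lie in an interval of length at most $2\pi$. Keep the arms evenly twisted. The hub equation

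$$\sum_j\sin\big((e_j(t)-\theta_h)/5\big)=0$$

has a unique root in $[\min e_j,\max e_j]$, continuous in $t$. All line angles are at most $2\pi/5<\pi/2$ in absolute value, so these states are nondegenerate local minima. Denote the state at $t=0$ by $X_\phi$. Then $X_0$ is flat, and $X_{\phi+2\pi}$ is $X_\phi$ with $2\pi$ added to every angle.

Stage (a) takes $X_\phi$ to $Y_\phi$. Stage (b) rotates this state rigidly and brings the hub to $\phi'=\phi+2\pi l/k$.

During (c), hold the hub at $\phi'$ and give each arm its minimum energy state. When $\cos\beta>0$, the ends of the arm are not antipodal, so this state is unique and nondegenerate by Lemma 5. It is the evenly twisted state when $\beta=0$. When $\cos\beta=0$, the unique nondegenerate minimum aligns the arm with the hub. These states therefore vary continuously.

By symmetry, the flows into the hub cancel within each group. After elimination of the arm variables, the second derivative of the energy at the hub is

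$$\frac{N-1}{5}\sum_j\cos(\alpha_j/5)$$

plus the contribution of the group being moved. By compactness, that contribution is bounded independently of $N$. For large $N$, stage (c) thus consists of nondegenerate local minima. It ends at $Y_{\phi'}$ modulo $2\pi$, with hub angle $\phi'$.

Stage (d) leads to $X_{\phi'}$. After $k$ loops, $X_0$ has become $X_{2\pi l}$, as required. ∎

### D. Proof of Theorem 11

We show that, for each $\varepsilon$, there is an attainable family with $\|\theta(0)\|_\infty<\varepsilon$ and a bus $h$ for which $\theta_h(x)-w^Tx$ is bounded.

First let $n_g=2$, and write $w=(-l/k,\,1+l/k)^T$ with $k\ge2$. Parametrize the loop of Lemma 14 by $s\in\mathcal I_1$, extend it by zero to $[0,\pi]$, and repeat it periodically. Call its coordinates $\psi_\nu(s)$. Take the buses $g_1,\dots,g_d$ of Lemma 13 as the controls.

In the frame rotating with $g_0$, the controls are within $\delta$ of the prescribed loop. For small $\delta$, persistence gives a periodic family of nondegenerate minima of the rotor, and Lemma 12 attaches it to the network. When $s$ advances by $k\pi$, the frame advances by $k\pi$ and the hub by a further $2\pi l$. Hence

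$$\theta_h=(1+2l/k)s+O(1)=w^T\theta_G+O(1).$$

At $s=0$, all angles can be chosen within $\varepsilon$ of zero by taking $r$ and $\delta$ small.

For general $n_g$, use induction on the support of $w$. A unit vector is realized by an unloaded bus pendant at the corresponding generator. Otherwise, choose $a$ in the support with $t=w_a\ne1$, and write

$$w=(1-t)w'+t\,\mathbf 1_{\{a\}},$$

where $w'$ has smaller support and entries summing to one. Take a two-generator network realizing $(1-t,t)$, with a branch $\Theta'$ satisfying $\|\Theta'(0)\|_\infty<\varepsilon/2$. Discard any line between its generators. Replace those generators by a bus $i$ realizing $w'$ and by generator $a$. Lemma 12 applies with

$$y(x)=\Theta'_L(\theta_i(x),x_a),$$

and the hub realizes $w$. Since $\Theta'$ is continuous, choosing the family for $w'$ sufficiently flat at $x=0$ keeps all angles below $\varepsilon$ there.

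Finally, pass to a network that approximates the attainable family closely enough. By persistence, a further small decrease of all loads gives $p<0$ without changing $P$ or destroying the other properties. ∎

## VII. Conclusions

On a normal branch, averaging the exact reduction of [1] yields a clustering along minimum cuts. On other global branches, even those passing arbitrarily near the flat state, the only general restriction on the mean frequency of a load bus is that it be a rational affine combination of the generator frequencies.

The exact test of Theorem 8 concerns zero load, and with prescribed loads we have given only a sufficient condition. The networks of Theorem 11 use widely separated line weights, and we have not bounded their size. All results assume lossless lines and fixed voltage magnitudes, which is an idealization during pole slipping. The extension to variable voltages remains open.
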